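# Critical Thresholds and Communication Rates of an Event-triggered Distributed Kalman Filter: Matching Bounds for Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu, Hong, Shi and Fang proposed a distributed Kalman filter in which an agent broadcasts when its information increment exceeds a threshold, and gave a sufficient condition on the threshold for bounded error. This paper studies how far that condition can be relaxed. First, for scalar plants with $|A|\ge1$ on any connected undirected network, we determine the critical threshold up to a factor that depends only on the smallest fusion weight. The converse holds for every deterministic schedule whose increments all exceed the threshold. In the same setting, with a common threshold, we bound the transmission frequency of each agent from both sides. Furthermore, for a random walk measured at one agent of an equally weighted ring of $N$ agents, the critical threshold has order $N^{-4}$, whereas the earlier condition allows only exponentially small values. On large rings of this kind, every common threshold that keeps the error bounded leaves the communication rate above a positive constant, and above $1-O(1/N)$ if $|A|>1$. Finally, consider vector plants with state equality constraints and a nonsingular power-bounded system matrix, jointly observable by a fixed group of agents of bounded degree. We prove that thresholds of order $N^{-4}$ suffice on every connected network with Metropolis weights. The exponent four is optimal for this class.

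## I. Introduction

In distributed state estimation, most agents cannot observe the plant alone and depend on information relayed by others. Filters based on covariance intersection [2] are suited to this situation, since they remain consistent under unknown correlations and are stable under collective observability [3].

Event-triggered communication is a standard way to reduce the traffic of such filters. Send-on-delta sampling was studied in [4] and variance-based triggering in [5]. Triggers for covariance intersection filters include two types. The first tests the *relative* discrepancy between an agent's information and the copy held by its neighbors. Filters of this type were proved stable in [6]–[8]. The second tests an *absolute* increment of the information matrix. He, Hu, Hong, Shi and Fang [1] used this type in their event-triggered projected distributed Kalman filter (EPDKF) for systems with state equality constraints (SEC). A related test schedules measurement updates in [9].

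For EPDKF, [1, Theorem 4] gives thresholds that guarantee bounded error under extended collective observability (ECO). It is also noted in [1] that very large thresholds stop all communication. The range between these regimes is wide: on a ring, the guaranteed thresholds are exponentially small in the number of agents. We know of no necessary condition that matches a sufficient one.

Communication rates have been computed for remote estimation over a single link [10], [11]. In a network, each transmission changes the later decisions of other agents. For EPDKF, [1, Theorem 5] gives an upper bound on the rate, and we know of no lower bound.

This paper makes four contributions.

1. For scalar plants with $|A|\ge1$ on undirected networks, a static equation defines a number $\delta^*$. Thresholds below $\delta^*$ give bounded error. If all thresholds exceed $22a^{-3}\delta^*$, where $a$ is the smallest fusion weight, the true mean square error diverges. The factor does not depend on the plant, the sensors, the initialization or the network size.
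2. In the same setting, with a common threshold, the static equation determines each agent's transmission frequency up to a constant factor and a constant rescaling of the threshold. Both constants depend only on $a$.
3. Let $\Delta$ be the largest distance to a sensor. For a random walk on equally weighted tori of dimension at most three, $\delta^*$ has order $\Delta^{-4}$. With one sensor, no common threshold gives both bounded error and a vanishing communication rate. For fixed $a$, no network with symmetric weights improves on $\Delta^{-4}$ by more than a factor of order $\log^2N$.
4. For vector plants with SEC, ECO and spectral radius at most one, we give admissible thresholds that are inverse polynomial in a hitting time of the network. The exponent is optimal for the class of power-bounded plants.

The converse borrows an idea from sandpile models. Le Borgne and Rossin [12] observed that when both ends of an edge topple, the end that topples last leaves a grain behind. Levine and Peres [13] combined this observation with the obstacle-problem method for the divisible sandpile to bound the spread of the classical sandpile. Lemma 2 below is a counterpart of the observation for a recursion with real-valued jumps, memory and nonlinear decay.

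Section II formulates the problem. Section III treats scalar plants and Section IV treats vector plants with SEC. Section V evaluates the bounds on tori and rings, and Section VI concludes.

*Notations:* Matrix inequalities are in the semidefinite order, and vector inequalities are entrywise. We write $x_+=\max\{x,0\}$, $|x|$ for the Euclidean norm, and $\phi^t$ for the $t$-fold iterate of $\phi$. Results of [1] are numbered as in its arXiv version.

## II. Problem Formulation and Filter Description

### A. Problem Statement

Consider $N\ge2$ agents and the system

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{k,i}=H_ix_k+\xi_{k,i},\qquad D_ix_k=d_i,$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $D_i=0$ is allowed. The noises are zero-mean Gaussian, with covariances at most $Q>0$ and $R_i>0$. They are independent of each other and of the Gaussian initial state, except that simultaneous measurement noises may be correlated.

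The weight matrix $\mathcal A=[a_{ij}]$ is row stochastic with positive diagonal. Agent $j\ne i$ is a neighbor of $i$ if $a_{ij}>0$. The first assumption holds throughout. The second is used in Sections III and V.

**Assumption 1.** The graph of $\mathcal A$ is strongly connected.

**Assumption 2.** We have $n=1$, $|A|\ge1$, $E\{\omega_k^2\}=Q$ and all $D_i=0$. The numbers $s_i=H_i^2/R_i$ are not all zero. Moreover, $a_{ij}>0$ if and only if $a_{ji}>0$.

An agent with $s_i>0$ is called a *sensor*. Let $\Delta$ be the largest graph distance from an agent to its nearest sensor. Let $a\le1/2$ be the smallest positive entry of $\mathcal A$.

### B. Filtering Structure

Let $\Phi(X)=(AX^{-1}A^T+Q)^{-1}$. Table I gives the recursion for the information matrices of EPDKF. Here $U_{k,i}$ is the local information, $Z_{k,i}$ is the copy used by the agents that listen to $i$, and $\Omega_{k,i}$ is the output information. The parameters are the thresholds $\delta_i\ge0$ and the constants $\varepsilon_i>0$.

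**Table I. Information recursion of EPDKF**

| Step | Recursion |
|---|---|
| Prediction and update | $U_{k,i}=\Phi(\Omega_{k-1,i})+H_i^TR_i^{-1}H_i$ |
| Trigger | Transmit if $\lambda_{\max}(U_{k,i}-\Phi(Z_{k-1,i}))>\delta_i$ |
| Copy | $Z_{k,i}=U_{k,i}$ on transmission, otherwise $Z_{k,i}=\Phi(Z_{k-1,i})$ |
| Fusion and projection | $\Omega_{k,i}=a_{ii}U_{k,i}+\sum_{j\ne i}a_{ij}Z_{k,j}+D_i^TD_i/\varepsilon_i$ |

All results hold for every positive definite initialization admitted in [1]. By [1, Lemma 6], the estimation errors are consistent:

$$E\{e_{k,i}e_{k,i}^T\}\le\Omega_{k,i}^{-1}.\tag{1}$$

Our converse applies to a wider class than the trigger in Table I.

**Definition 1.** For $\delta>0$, a *$\delta$-schedule* is any deterministic choice of transmission times such that $\lambda_{\max}(U_{k,i}-\Phi(Z_{k-1,i}))>\delta$ whenever agent $i$ transmits at a time $k\ge1$.

EPDKF with thresholds at least $\delta$ produces a $\delta$-schedule, even if the thresholds vary in time. A $\delta$-schedule may also postpone messages using global knowledge.

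**Definition 2.** Let $\lambda_i^-$ and $\lambda_i^+$ be the lower and upper limits, as $k\to\infty$, of the fraction of the first $k$ steps at which agent $i$ transmits. The communication rate of [1] is the average of these fractions weighted by out-degree. We write $\lambda$ for its lower limit.

We address three questions.

1. How large can the thresholds be before the error diverges?
2. How often does each agent transmit?
3. How do the answers scale with the network?

## III. Matching Bounds for Scalar Plants

### A. A Static Information Profile

Under Assumption 2, write $u,z,w$ for $U,Z,\Omega$, and put

$$\phi(x)=\frac{x}{A^2+Qx},\qquad\psi(x)=x-\phi(x).$$

Thus $\psi(x)$ is the information lost in one prediction. The recursion becomes

$$u_{k+1,i}=s_i+\phi(w_{k,i}),\qquad w_{k,i}=a_{ii}u_{k,i}+\sum_{j\ne i}a_{ij}z_{k,j}.\tag{2}$$

On $[0,\infty)$, the function $\phi$ is increasing, concave, subadditive and less than $1/Q$. In particular, all sequences in (2) are bounded. Also, $\phi^t(x)\to0$, and $|\phi(x)-\phi(x')|<|x-x'|$ for $x\ne x'$. The function $\psi$ is an increasing bijection of $[0,\infty)$. Direct computation gives

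$$\phi'(x)=\frac{(1-Q\phi(x))^2}{A^2},\qquad\psi(\theta x)\ge\theta^2\psi(x)\quad(0\le\theta\le1).\tag{3}$$

For $\delta\ge0$, define a map on $[0,\infty)^N$ by

$$(\mathcal T_\delta v)_i=s_i+\phi\Big(a_{ii}v_i+\sum_{j\ne i}a_{ij}(v_j-\delta)_+\Big).$$

It describes a network in which every copy always lags by the largest amount that the trigger permits.

**Lemma 1.** The map $\mathcal T_\delta$ has a unique fixed point $v^\delta$, which attracts all orbits and is nonincreasing in $\delta$. If $v\le\mathcal T_\delta v$, then $v\le v^\delta$. All entries of $v^0$ are positive, and

$$\zeta_i^\delta:=(v_i^\delta-\delta)_+\ \ge\ v_i^0-\psi^{-1}(\delta).\tag{4}$$

*Proof.* See Appendix A. ∎

Define

$$\delta^*=\sup\{\delta\ge0:\ v_i^\delta>0\text{ for all }i\},\qquad\kappa=a^3/22.$$

The value $\delta^*=\infty$ occurs when all agents are sensors. By (4),

$$\delta^*\ge\min_i\psi(v_i^0)>0.\tag{5}$$

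### B. The Critical Threshold

Fix a $\delta$-schedule and let $\bar z_i=\limsup_kz_{k,i}$. If agent $i$ transmits finitely often, then $\bar z_i=0$. Otherwise $\bar z_i\ge\delta$, and $\bar z_i$ is approached along transmission times, because $z_{k,i}$ decreases between them.

For $b\ge0$, let $\Gamma_i(b)$ be the fixed point of the contraction $v\mapsto s_i+\phi(a_{ii}v+b)$. The function $\Gamma_i$ is nondecreasing and has Lipschitz constant at most $1/(1-a_{ii})$. Concavity of $\phi$ gives $\Gamma_i(b/2)\ge\Gamma_i(b)/2$. Put

$$V_i=\Gamma_i\Big(\sum_{j\ne i}a_{ij}\bar z_j\Big).$$

Taking upper limits in (2) gives $\limsup_ku_{k,i}\le V_i$. Hence $\bar z\le V$ and $V\le\mathcal T_0V$. By Lemma 1,

$$\bar z_i\le\limsup_ku_{k,i}\le V_i\le v_i^0.\tag{6}$$

The next lemma shows that a loss of order $\delta$ is unavoidable on any edge whose two ends keep transmitting.

**Lemma 2.** If neighbors $i$ and $j$ both transmit infinitely often in a $\delta$-schedule, then

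$$\max_{l\in\{i,j\}}\max\{V_l-\bar z_l,\ \psi(V_l)\}\ge a^2\delta/7.$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Information profile).** Let Assumptions 1 and 2 hold.

1. For EPDKF with all thresholds at most $\delta$, every agent satisfies $\liminf_ku_{k,i}\ge v_i^\delta$ and $\liminf_kz_{k,i}\ge\zeta_i^\delta$.
2. For every $\delta$-schedule, every agent satisfies $\limsup_kz_{k,i}\le4\zeta_i^{\kappa\delta}$.

*Proof.* In part 1, the trigger ensures $z_{k,j}\ge(u_{k,j}-\delta)_+$. Thus $u_{k+1}\ge\mathcal T_\delta u_k$, and Lemma 1 applies.

For part 2, put $\eta=\kappa\delta$, $f_l=\bar z_l/2-\zeta_l^\eta$, and $p_{lj}=a_{lj}/(1-a_{ll})$ for $j\ne l$. The properties of $\Gamma_l$ give

$$\zeta_l^\eta\ge\Gamma_l\Big(\sum_{j\ne l}a_{lj}\zeta_j^\eta\Big)-\eta\ge\frac{V_l}{2}-\Big(\sum_{j\ne l}p_{lj}f_j\Big)_+-\eta.$$

Therefore

$$f_l+\frac{V_l-\bar z_l}{2}\le\eta+\Big(\sum_{j\ne l}p_{lj}f_j\Big)_+.\tag{7}$$

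Suppose that $\mu=\max_lf_l\ge\delta/4$, and let $f_i=\mu$. Since $\mu>\eta$, (7) gives $\sum_{j\ne i}p_{ij}(\mu-f_j)\le\eta$. Fix any neighbor $j$ of $i$. Then $f_j\ge\mu-\eta/a>0$. Thus $\bar z_i,\bar z_j>0$, and both agents transmit infinitely often.

Let $l\in\{i,j\}$. By (7),

$$V_l-\bar z_l\le2(\eta+\mu-f_l)\le3\eta/a.$$

Moreover, $f_l>0$ and (6) give $\zeta_l^\eta<v_l^0/2$. By (4), $\psi(v_l^0/2)<\eta$. Hence (3) and (6) give $\psi(V_l)\le4\eta\le2\eta/a$. Since $3\eta/a<a^2\delta/7$, this contradicts Lemma 2.

Consequently $f_l<\delta/4$ for every $l$. If $\bar z_l>0$, then $\bar z_l\ge\delta$, so $\bar z_l/2-\zeta_l^\eta<\bar z_l/4$. This proves part 2. ∎

**Theorem 2 (Critical threshold).** Let Assumptions 1 and 2 hold.

1. If $\max_i\delta_i<\delta^*$, then EPDKF satisfies $\sup_{k,i}E\{e_{k,i}^2\}<\infty$.
2. If $\delta>\delta^*/\kappa$, then under every $\delta$-schedule some agent satisfies $E\{e_{k,i}^2\}\to\infty$.

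*Proof.* Part 1 follows from Theorem 1, (1) and $w_{k,i}\ge a_{ii}u_{k,i}$.

In part 2, some agent $i$ has $v_i^{\kappa\delta}=0$. Its fixed-point equation forces $s_i=0$ and $\zeta_j^{\kappa\delta}=0$ for all its neighbors $j$. By Theorem 1, these neighbors are silent after some time $k_0$. Since $H_i=0$, all later estimates of agent $i$ are functions of data generated up to time $k_0$. The noises $\omega_t$, $t\ge k_0$, are independent of those data and of $x_{k_0}$. Hence

$$E\{e_{k,i}^2\}\ge Q\sum_{t=0}^{k-k_0-1}A^{2t}\to\infty.\qquad∎$$

**Remark 1.** Part 2 concerns the true error, not only the bound (1). It also shows that centralized timing cannot raise the smallest transmitted increment above $\delta^*/\kappa$. No claim is made for thresholds between $\delta^*$ and $\delta^*/\kappa$.

We next bound $\delta^*$ by the distance to the sensors. Let $0<\delta<\delta^*$ and $v=v^\delta$. An agent $i$ with $s_i=0$ has a neighbor with $v_j>\delta$, since otherwise $v_i=\phi(a_{ii}v_i)$ would force $v_i=0$. Thus

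$$0<v_i\le\phi\big((\mathcal Av)_i-a\delta\big)<1/Q\qquad\text{if }s_i=0,\tag{8}$$

and the argument of $\phi$ is positive.

**Theorem 3 (Distance bound).** Let Assumptions 1 and 2 hold, with $\mathcal A$ symmetric and $\Delta\ge2$. There is an absolute constant $C$ such that

$$\delta^*\le\frac{C\log^2N}{aQ\Delta^4}.$$

*Proof.* Take $0<\delta<\delta^*$, $v=v^\delta$ and $\eta=a\delta$. Start a Markov chain $X_t$ with transition matrix $\mathcal A$ at distance $\Delta$ from the sensors. The starting agent has a neighbor with $v_j>\delta$, which is not a sensor, so $Q\eta<1$. Kill the chain when it first comes within distance one of a sensor. At that point $v<1/Q$.

Put $t_0=\lfloor\sqrt{2/(Q\eta)}\rfloor+1$. Let $p$ be the probability of killing by time $2t_0$, and let $g_t=E\{v(X_t)\mathbf 1_{\text{alive at }t}\}$. For $t<2t_0$, (8) and Jensen's inequality give

$$g_t\le\phi\big(g_{t+1}+p/Q-\eta(1-p)\big).$$

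If $p\le Q\eta/4$, then $g_t\le\phi(g_{t+1}-\eta/2)$. This implies both $g_{t+1}\ge g_t+\eta/2$ and $1/g_t\ge1/g_{t+1}+Q$. Hence $t_0\eta/2\le g_{t_0}\le1/(Qt_0)$, contrary to the choice of $t_0$. Therefore $p>Q\eta/4>1/(2t_0^2)$.

The Varopoulos–Carne bound [14] states that a symmetric stochastic matrix satisfies $(\mathcal A^t)_{ij}\le2\exp(-\operatorname{dist}(i,j)^2/(2t))$. Thus $p\le4Nt_0\exp(-(\Delta-1)^2/(4t_0))$, and

$$(\Delta-1)^2\le4t_0\log(8Nt_0^3).$$

If $t_0\le N^2$, this gives $t_0\ge\Delta^2/(160\log N)$. The same bound is immediate if $t_0>N^2$. Since $t_0\le3/\sqrt{Q\eta}$, the theorem follows. ∎

The bound does not involve $s_i$, so more accurate sensors cannot remove it.

### C. Communication Rate

A lower bound on the rate must exclude the possibility that an agent sends a few very large increments. The positive self-weights prevent this.

**Lemma 3.** For EPDKF with common threshold $\delta>0$, every agent satisfies $\limsup_k(u_{k,i}-u_{k-1,i})\le\delta/a$.

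*Proof.* See Appendix C. ∎

**Theorem 4 (Communication rate).** Let Assumptions 1 and 2 hold, and put $\rho_i(\delta)=\min\{1,\psi(\zeta_i^\delta)/\delta\}$. For EPDKF with any common threshold $\delta>0$, every agent satisfies

$$\frac a2\,\rho_i(\delta)\le\frac{\psi(\zeta_i^\delta)}{\psi(\zeta_i^\delta)+(1+1/a)\delta}\le\lambda_i^-\le\lambda_i^+\le\rho_i(\kappa\delta).\tag{9}$$

*Proof.* We have

$$\sum_{t=1}^k\big(z_{t,i}-\phi(z_{t-1,i})\big)=\sum_{t=1}^k\psi(z_{t-1,i})+z_{k,i}-z_{0,i}.$$

A term on the left exceeds $\delta$ at a transmission and is zero otherwise. By Theorem 1 and (3),

$$\delta\lambda_i^+\le\psi(4\zeta_i^{\kappa\delta})\le16\psi(\zeta_i^{\kappa\delta}).$$

Since $16\le1/\kappa$, the upper bound follows.

At a transmission, Lemma 3 and $z_{k-1,i}\ge u_{k-1,i}-\delta$ show that $z_{k,i}$ rises by at most $(1+1/a)\delta+o(1)$. At a silent step, it falls by $\psi(z_{k-1,i})\ge\psi(\zeta_i^\delta)-o(1)$. As $z_{k,i}$ stays nonnegative,

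$$\lambda_i^-(1+1/a)\delta\ge(1-\lambda_i^-)\psi(\zeta_i^\delta).$$

This is the second inequality in (9). The first follows from $2+1/a\le2/a$. ∎

## IV. Threshold Design for Vector Plants with SEC

We now drop Assumption 2 and allow directed networks.

**Assumption 3.** The spectral radius of $A$ is at most one. For a set $\mathcal J$ of agents, $A$ and the stacked matrices $H_j,D_j$, $j\in\mathcal J$, form an observable pair. Moreover, $a_{jj}\ge a_0>0$ for $j\in\mathcal J$.

Such a set exists under the ECO condition of [1]. Let $m$ be the largest size of a Jordan block of $A$ on the unit circle, with $m=1$ if there is none. Let $\tau\ge1$ bound the expected time for the Markov chain $\mathcal A$ to reach any given $j\in\mathcal J$ from any start.

In this section and Appendix D, constants $c,C,c_1,\dots$ are positive and depend only on $A$, $Q$, $a_0$ and $(H_j,R_j,D_j,\varepsilon_j)_{j\in\mathcal J}$.

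By the real Jordan decomposition, we can choose coordinates in which

$$A=\operatorname{diag}(A_1,A_2),\qquad\|A_2\|\le\varrho<1,\qquad A_1^{-1}=Oe^F.$$

Here $O$ is orthogonal, $F^m=0$, and both are polynomials in $A_1$. Put $B_j=a_0H_j^TR_j^{-1}H_j+D_j^TD_j/\varepsilon_j$ for $j\in\mathcal J$, and $B_j=0$ otherwise. Let $B_j^1$ be its upper left block. Define

$$L=\lceil2\tau\rceil,\qquad K=3mL+n,\qquad G_j=\sum_{t=0}^{L-1}(\mathcal A^t)_{jj}\ge1,$$

$$\Lambda=\sum_{l=0}^{m-1}L^{2l}(F^l)^TF^l,\qquad\mathcal E_t(X)=(A_1^{-t})^TXA_1^{-t}.$$

**Lemma 4.** We have $I\le\Lambda\le CL^{2m-2}I$ and $\mathcal E_t(\Lambda)\le C\Lambda$ for $0\le t\le K$. For all $i$ and all $j\in\mathcal J$, $\sum_{t<K}(\mathcal A^t)_{ij}\le CG_j$. Furthermore, for all $i$,

$$\sum_{t=0}^{K-1}\sum_{j\in\mathcal J}\frac{(\mathcal A^t)_{ij}}{G_j}\,\mathcal E_t(B_j^1)\ge c_1\Lambda.\tag{10}$$

*Proof.* See Appendix D. ∎

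**Theorem 5 (Mean square boundedness).** Under Assumptions 1 and 3, there are constants $c,C$ such that EPDKF with $\max_i\delta_i\le c\tau^{-2m}$ satisfies

$$\limsup_k\lambda_{\max}\big(E\{e_{k,i}e_{k,i}^T\}\big)\le C\tau^{2m-1}\quad\text{for all }i.$$

*Proof.* Let $\delta=\max_i\delta_i$. In the new coordinates, the trigger ensures $Z_{k,j}\ge U_{k,j}-C_0\delta I$. Therefore

$$\Omega_{k+1,i}\ge\sum_ja_{ij}\Phi(\Omega_{k,j})+B_i-C_0\delta I.\tag{11}$$

Let $q=\|Q\|$ and $h(x)=x/(1+qx)$. Then $\Phi(X)\ge h(A^{-T}XA^{-1})$. The function $h$ is operator monotone on $(-1/q,\infty)$, and $h(x)\ge x-2qx^2$ for $|x|\le1/(2q)$.

First consider the stable block, if present. Suppose that all $\Omega_{k,j}$ and $Z_{k,j}$ are at least $\operatorname{diag}(0,\nu_kI)$. By Table I, the same holds at time $k+1$ with $\nu_{k+1}=h(\nu_k/\varrho^2)$. Starting from $\nu_0>0$, this sequence tends to $(1-\varrho^2)/q$. Put $\nu=(1-\varrho^2)/(2q)$ and $\nu'=h(\nu/\varrho^2)>\nu$. For all large $k$,

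$$\Omega_{k,i}\ge\operatorname{diag}(0,\nu I).\tag{12}$$

This finishes the proof if $A_1$ is absent.

For $\gamma>0$ and $\beta=c_2\gamma/K$, define $X_{0,i}=0$ and

$$X_{t+1,i}=\sum_ja_{ij}\mathcal E_1(X_{t,j})+\gamma B_i^1/G_i-\beta\Lambda.$$

Explicitly,

$$X_{t,i}=\sum_{l<t}\mathcal E_l\Big(\gamma\sum_j(\mathcal A^l)_{ij}B_j^1/G_j-\beta\Lambda\Big).$$

By Lemma 4, a small enough $c_2$ gives $X_{K,i}\ge c_1\gamma\Lambda/2$. The lemma also shows that, for $t<K$, each matrix $Y=\mathcal E_1(X_{t,j})$ lies between $-C_1\gamma\Lambda$ and $C_1\gamma\Lambda$. Writing $Y=\Lambda^{1/2}Y'\Lambda^{1/2}$ with $\|Y'\|\le C_1\gamma$, we get

$$\|Y\|\le C_1\gamma\|\Lambda\|,\qquad Y^2\le C_1^2\gamma^2\|\Lambda\|\Lambda.$$

Choose $\gamma=c_3/(K\|\Lambda\|)$, with $c_3$ so small that

$$\|Y\|\le\frac1{2q},\qquad2qY^2\le\frac\beta2\Lambda,\qquad2\gamma\le1,\qquad2\gamma\max_j\|B_j\|+\frac\beta2\le\nu'-\nu.$$

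Suppose that $C_0\delta\le\beta/2$. We claim that $\Omega_{k+t,i}\ge\operatorname{diag}(X_{t,i},\nu I)$ for all large $k$ and $0\le t\le K$. The case $t=0$ is (12). If the claim holds at $t<K$, then

$$\Phi(\Omega_{k+t,j})\ge\operatorname{diag}\big(\mathcal E_1(X_{t,j})-\beta\Lambda/2,\ \nu'I\big).$$

Also, the inequality $|x+x'|^2\ge|x|^2/2-|x'|^2$ gives

$$B_i\ge(2\gamma/G_i)B_i\ge\operatorname{diag}\big(\gamma B_i^1/G_i,\ -2\gamma\|B_i\|I\big).$$

Substitution in (11) proves the claim at $t+1$.

Hence $\Omega_{k+K,i}\ge\min\{c_1\gamma/2,\nu\}I$. Since $\gamma\ge c\tau^{1-2m}$ and $\beta\ge c\tau^{-2m}$, the theorem follows from (1). ∎

**Corollary 1.** Let Assumption 3 hold on a connected undirected graph with Metropolis weights $a_{ij}=1/(1+\max\{\deg i,\deg j\})$ on its edges. Thresholds at most $cN^{-4m}$ give bounded mean square error. The constant $c$ depends on the graph only through the largest degree in $\mathcal J$.

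*Proof.* We have $a_{jj}\ge1/(1+\deg j)$. The bound $\tau=O(N^2)$ is known [15], and we recall the argument. With conductances $a_{ij}$, a commute time equals $N$ times the effective resistance [16, Chapter 2]. Each edge has resistance at most $\deg i+\deg j$, and the degrees along a shortest path sum to at most $3N$. Thus we may take $\tau=6N^2$. ∎

**Remark 2.** For power-bounded $A$, we have $m=1$. The ring in Proposition 1 then shows that $N^{-4}$ cannot be improved for this class. The vehicle model of [1] has $m=2$, and the corollary gives $N^{-8}$. We do not claim that the exponent is optimal for $m\ge2$.

## V. Examples

Consider Assumption 2 on the torus $(\mathbb Z/M\mathbb Z)^d$, $M\ge3$. Each agent gives weight $a=1/(2d+1)$ to itself and to each nearest neighbor. These are the Metropolis weights, and $d=1$ is the ring.

### A. Case 1: A Random Walk

**Proposition 1.** Let $A=1$, $d\le3$ and $\Delta\ge2d$, and suppose that every sensor has $s_i\ge s>0$. There are positive constants $c,C,M_0$, depending only on $d,Q,s$, such that

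$$c\Delta^{-4}\le\delta^*\le C\Delta^{-4}.$$

If there is one sensor and $M\ge M_0$, then every common threshold $\delta>0$ that gives bounded mean square error also gives $\lambda\ge c$.

*Proof.* Extend all profiles periodically to $\mathbb Z^d$.

For the upper bound, take $0<\delta<\delta^*$ and $v=v^\delta$. Put the origin at distance $\Delta$ from the sensors. The cube $\|x\|_\infty\le r$, where $r=\lceil\Delta/d\rceil-1\ge\Delta/(2d)$, contains no sensor. On it, define

$$b(x)=\frac4Q\sum_{l=1}^d\big[(r+1+x_l)^{-2}+(r+1-x_l)^{-2}\big].$$

On the boundary, $b\ge v$ by (8). The second difference of $t^{-2}$ is at most $12t^{-4}$ for $t\ge2$. Hence, in the interior, $\mathcal Ab\le b+Qb^2$ and $\phi(\mathcal Ab)\le b$. At a positive interior maximum $\mu$ of $v-b$, we would have $v\le\phi(\mathcal Ab+\mu)<b+\mu$. Thus $v\le b$.

It follows that $v\le32d/(Qr^2)$ on the cube of radius $\lceil r/2\rceil$. There, (8) gives $\mathcal Av-v\ge a\delta$, while $\mathcal A|x|^2-|x|^2=2da<1$. So $v-a\delta|x|^2$ attains its maximum over this smaller cube on the boundary. The maximum is positive because $v(0)>0$. Therefore $\delta\le128d/(aQr^4)$.

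For the lower bound, put the origin at a sensor, and let $g(x)=\gamma|x|^{-2}$ for $x\ne0$. Taylor expansion gives

$$\mathcal Ag-g=a\gamma\big[(8-2d)|x|^{-4}+O(|x|^{-6})\big]\ge a\gamma|x|^{-4}$$

for $|x|\ge\ell$, where $\ell\ge2$ depends only on $d\le3$. If $\gamma\le a/(2Q)$, then $\mathcal Ag\ge g+2Qg^2\ge g/(1-Qg)$ in that region, so $\phi(\mathcal Ag)\ge g$.

We have $v^0(0)\ge s$, and $v^0(x)\ge\phi(av^0(x'))$ for neighbors $x,x'$. Thus we can choose $\gamma=\gamma(d,Q,s)$ so that also $v^0\ge\gamma$ for $|x|<\ell$. A positive supremum $\mu$ of $g-v^0$ would be attained at some $|x|\ge\ell$. At that point, $g\le\phi(\mathcal Av^0+\mu)<v^0+\mu$, a contradiction. Hence $v^0\ge g$. By (3), an agent within distance $r'\ge1$ of a sensor satisfies

$$\psi(v_i^0)\ge\psi(\gamma)/(r')^4.\tag{13}$$

Together with (5), this gives $\delta^*\ge\psi(\gamma)\Delta^{-4}$.

With one sensor, bounded error implies $\delta\le\delta^*/\kappa\le C'M^{-4}$ by Theorem 2. By (13), for large $M$ all agents within distance $c'M$ of the sensor have $\psi(v_i^0)\ge4\delta$. For these agents, (3) and (4) give $\zeta_i^\delta\ge v_i^0/2$ and $\rho_i(\delta)=1$. Theorem 4 gives $\lambda_i^-\ge a/2$. These agents form a fraction of the network that is bounded below independently of $M$. ∎

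The function $b$ is a discrete barrier of Keller–Osserman type [17]. The inverse-square decay of $v^0$ parallels that of hitting probabilities of critical branching random walks in dimensions at most three [18].

**Remark 3.** On the ring with one sensor of strength $s$, the condition of [1, Corollary 4] is

$$\delta\sum_{t=1}^{k^*}\beta^{t-1}<s\sum_{t=1}^{k^*}\beta^{t-1}(\mathcal A^t)_{i1}\quad\text{for all }i.$$

Here agent 1 is the sensor, $k^*$ is a horizon, and $\beta$ satisfies $\phi(w)\ge\beta w$ for the fused informations $w$ that occur. At the sensor $w\ge s/3$, so $\beta\le(1+Qs/3)^{-1}$. At the farthest agent, the condition therefore requires

$$\delta<s(1+Qs/3)^{1-\lfloor N/2\rfloor}.$$

By Theorem 2 and Proposition 1, the true order is $N^{-4}$.

### B. Case 2: An Exponentially Unstable Plant

**Proposition 2.** Let $|A|>1$ on the ring with one sensor. Every common threshold $\delta>0$ that gives bounded mean square error also gives

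$$\lambda\ge1-\frac{2+8(1-A^{-2})^{-2}}{N}.$$

*Proof.* By uniqueness and symmetry, $v^0$ depends only on the distance $r$ to the sensor. Write its values as $v_r$. For $1\le r\le\Delta$,

$$3A^2v_r\le v_{r-1}+v_r+v_{r+1},$$

where $v_{\Delta+1}$ means $v_\Delta$ for odd $N$ and $v_{\Delta-1}$ for even $N$. Downward induction gives $v_{r-1}\ge A^2v_r$.

As in the proof of Theorem 2, bounded error requires a neighbor of a farthest agent to transmit infinitely often. Thus $\delta\le v_{\Delta-1}$ by (6), and $v_r\ge A^{2(\Delta-1-r)}\delta$ for $r<\Delta$.

Put $\theta=1-A^{-2}$. Since $\psi(x)\ge\theta x$, (4) gives $\psi(\zeta_i^\delta)\ge\theta v_r-\delta$ for an agent at distance $r<\Delta$. By (9),

$$1-\lambda_i^-\le\frac{4\delta}{\theta v_r}\le\frac4\theta A^{-2(\Delta-1-r)}.$$

There are at most two agents at each distance, so $\sum_i(1-\lambda_i^-)\le2+8/\theta^2$. ∎

**Remark 4.** These rate bounds are due to the common absolute threshold. If all agents instead transmit once every $k_1$ steps, then (2) propagates a positive lower bound on the information from the sensor to every agent. The error is then bounded at rate $1/k_1$, with a bound that depends on $k_1$. The lower bounds also do not apply to the relative triggers of [6]–[8].

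## VI. Conclusions

For scalar plants with $|A|\ge1$ on undirected networks, one static equation determines the critical threshold of EPDKF and, for a common threshold, bounds each transmission frequency from both sides. The constants depend only on the smallest fusion weight. For a random walk on a ring with one sensor, the threshold condition of [1] can be relaxed from an exponentially small value to order $N^{-4}$, and no further. That order also suffices for power-bounded vector plants with SEC under the conditions of Corollary 1. A matching characterization for each vector plant, and the optimal exponent for nontrivial Jordan blocks on the unit circle, remain open.

## Appendix A. Proof of Lemma 1

The map $\mathcal T_\delta$ is continuous, order-preserving and bounded. Its iterates from zero increase to a fixed point, and its iterates from any large constant vector decrease to a fixed point. It strictly reduces every nonzero distance in the maximum norm, so the fixed point is unique. Comparison of orbits now gives global attraction, the implication $v\le\mathcal T_\delta v\Rightarrow v\le v^\delta$, and monotonicity in $\delta$. Positivity of $v^0$ spreads from a sensor to all agents by Assumption 1.

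Let $b=\psi^{-1}(\delta)-\delta$, so that $\phi(b+\delta)=b$, and let $v=(v^0-b)_+$. By subadditivity,

$$(\mathcal T_\delta v)_i\ge s_i+\phi\big(((\mathcal Av^0)_i-b-\delta)_+\big)\ge v_i^0-\phi(b+\delta)=v_i^0-b.$$

Also $\mathcal T_\delta v\ge0$. Hence $\mathcal T_\delta v\ge v$, so $v^\delta\ge v^0-b$. This gives (4). ∎

## Appendix B. Proof of Lemma 2

Let $\sigma$ be the maximum in the lemma, and suppose that $\sigma<a^2\delta/7$. For $l\in\{i,j\}$, put

$$W_l=a_{ll}V_l+\sum_{l'\ne l}a_{ll'}\bar z_{l'},$$

so that $V_l=s_l+\phi(W_l)$. Since $V_l\ge\delta$, we have $\psi(V_l)/V_l\le1/10$. This gives $A^2+QV_l\le10/9$. As $\phi(W_l)\le V_l$, (3) shows that $\phi'\ge(8/9)^2(9/10)>1/2$ on $[0,W_l]$.

Let $\{l,l'\}=\{i,j\}$ and $r\ge0$. Along any sequence of times $k\to\infty$,

$$u_{k,l}\ge V_l-r-o(1)\quad\Longrightarrow\quad z_{k-1,l'}\ge\bar z_{l'}-2r/a-o(1).\tag{14}$$

Indeed, the hypothesis and the derivative bound give $w_{k-1,l}\ge W_l-2r-o(1)$. By (6) and the definition of $\bar z$, each term of $w_{k-1,l}$ is at most the corresponding term of $W_l$ plus $o(1)$. Since $a_{ll'}\ge a$, (14) follows. Both directions of the edge are used below.

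Assume without loss of generality that $\bar z_i\le\bar z_j$. Take transmission times $k\to\infty$ of agent $i$ with $z_{k,i}\to\bar z_i$. Then $u_{k,i}=z_{k,i}\ge V_i-\sigma-o(1)$, so (14) gives

$$z_{k-1,j}\ge\bar z_j-r_1-o(1),\qquad r_1=2\sigma/a.\tag{15}$$

Let $k'\le k-1$ be the latest transmission time of $j$, and put $t=k-1-k'$. Then $k'\to\infty$, $z_{k-1,j}=\phi^t(z_{k',j})$, and $z_{k',j}\le\bar z_j+o(1)$. Every iterate $\phi^t$ is increasing and 1-Lipschitz, so $x-\phi^t(x)$ is nondecreasing. Thus (15) gives

$$\bar z_i-\phi^t(\bar z_i)\le\bar z_j-\phi^t(\bar z_j)\le r_1+o(1).\tag{16}$$

Next, $u_{k',j}=z_{k',j}\ge z_{k-1,j}\ge V_j-\sigma-r_1-o(1)$. A second use of (14) gives

$$z_{k'-1,i}\ge\bar z_i-r_2-o(1),\qquad r_2=2(\sigma+r_1)/a.$$

In a $\delta$-schedule, each value of $z$ is at least $\phi$ of the preceding value. Therefore

$$\phi(z_{k-1,i})\ge\phi^{t+2}(z_{k'-1,i})\ge\phi^{t+2}(\bar z_i)-r_2-o(1).$$

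The last two of these $t+2$ predictions each lose at most $\psi(V_i)\le\sigma$. With (16), we obtain

$$z_{k,i}-\phi(z_{k-1,i})\le r_1+r_2+2\sigma+o(1).$$

Since $a\le1/2$,

$$r_1+r_2+2\sigma=\Big(\frac4{a^2}+\frac4a+2\Big)\sigma\le\frac{7\sigma}{a^2}<\delta.$$

Thus agent $i$ eventually transmits an increment smaller than $\delta$, contrary to Definition 1. ∎

## Appendix C. Proof of Lemma 3

Let $\mu=\max_i\limsup_k(u_{k,i}-u_{k-1,i})_+$, and suppose that $\mu>\delta/a$. Let $\chi_{k,j}$ equal one if $j$ is silent at time $k$, and zero otherwise. Then

$$(z_{k,j}-z_{k-1,j})_+\le\mu-\mu\chi_{k,j}+\delta\chi_{k-1,j}+o(1).\tag{17}$$

At a silent step the left side is zero. At a transmission, (17) follows from $u_{k-1,j}-z_{k-1,j}\le\delta\chi_{k-1,j}$.

Fix $i$ and put $g_k=(w_{k,i}-w_{k-1,i})_+$. Subadditivity gives

$$(u_{k,i}-u_{k-1,i})_+\le\phi(g_{k-1})\le g_{k-1}.\tag{18}$$

Let $\hat g_k=g_k+\mu\sum_{j\ne i}a_{ij}\chi_{k,j}$. By (2), (17), (18) and $\delta\le a_{ii}\mu$,

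$$\begin{aligned}\hat g_k&\le a_{ii}g_{k-1}+\delta\sum_{j\ne i}a_{ij}\chi_{k-1,j}+(1-a_{ii})\mu+o(1)\\&\le a_{ii}\hat g_{k-1}+(1-a_{ii})\mu+o(1).\end{aligned}$$

Hence $\limsup_kg_k\le\mu$. Applying (18) to every $i$ gives $\mu\le\phi(\mu)<\mu$, a contradiction. ∎

## Appendix D. Proof of Lemma 4

The bounds on $\Lambda$ follow from its definition. Since $O$ is orthogonal and commutes with $F$,

$$L^l|F^lA_1^{-t}x|\le\sum_{r<m-l}\frac{(t/L)^r}{r!}L^{l+r}|F^{l+r}x|.$$

As $K\le CL$, this gives $\mathcal E_t(\Lambda)\le C\Lambda$.

By the strong Markov property, the expected number of visits to $j\in\mathcal J$ in any $L$ consecutive times is at most $G_j$. This proves the upper bound on $\sum_{t<K}(\mathcal A^t)_{ij}$. By Markov's inequality, the chain reaches $j$ within $L$ steps with probability at least $1/2$. Hence the expected number of visits in any $2L$ consecutive times is at least $G_j/2$.

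Let $\mathcal K_j$ be the kernel of $\sum_{l<n}\mathcal E_l(B_j^1)$, and let $\Pi_j$ be the orthogonal projector onto $\mathcal K_j^\perp$. By the Cayley–Hamilton theorem, $\mathcal K_j$ is invariant under $A_1^{-1}$, hence under $A_1$ and $O$. Thus $\Pi_j$ commutes with $O$. If $x$ lies in every $\mathcal K_j$, then $(x,0)$ is unobservable in Assumption 3, so $x=0$. Therefore $\sum_{j\in\mathcal J}\Pi_j\ge cI$.

For $l<n$, we have $(\mathcal A^{t+l})_{ij}\ge a_0^n(\mathcal A^t)_{ij}$. Averaging over these $n$ shifts gives

$$\begin{aligned}\sum_{t<K}(\mathcal A^t)_{ij}\,x^T\mathcal E_t(B_j^1)x&\ge c\sum_{t<3mL}(\mathcal A^t)_{ij}|\Pi_je^{tF}x|^2\\&\ge\frac{cG_j}{2}\sum_{b=0}^{m-1}|\Pi_je^{t_bF}x|^2,\end{aligned}$$

where $t_b$ minimizes $|\Pi_je^{tF}x|$ over the integers in $[3bL,3bL+2L)$.

The map $\theta\mapsto\Pi_je^{\theta LF}x$ is a vector polynomial of degree less than $m$. The $m$ nodes $t_b/L$ lie in $[0,3m]$ and are at least one apart. Lagrange interpolation bounds the coefficients by the values at these nodes, so

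$$\sum_{b=0}^{m-1}|\Pi_je^{t_bF}x|^2\ge c\sum_{l<m}L^{2l}|\Pi_jF^lx|^2.$$

Combining the last two displays, dividing by $G_j$ and summing over $j\in\mathcal J$ proves (10). ∎
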